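# The Price of Zero Violation for CMDPs with Adversarial Loss under Windowed Multiplier Conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Qiu, Wei, Yang, Ye and Wang (2020) obtained $\widetilde O(\sqrt T)$ regret and constraint violation for episodic constrained Markov decision processes (CMDPs) with adversarial losses, stochastic constraints and unknown transitions. Their central hypothesis bounds the Lagrange multipliers of the problem averaged over each window of $\sqrt T$ episodes. We determine how much regret it costs to remove the violation under hypotheses of this type. For every set of window lengths, we prove a lower bound and give an algorithm that matches it in all parameters, up to logarithmic factors.

With episode length $L$, $S$ states, $A$ actions, multiplier bound $B$, feasibility margin $\sigma$ and windows of length $\sqrt T$, the optimal regret is $\widetilde\Theta\big(L\sqrt{SA}\,((1+B)\sqrt T+LT^{1/4}/\sigma)\big)$. This improves on the rate $\sqrt T/\sigma$ that is optimal under Slater's condition alone, but the margin does not disappear. Suppose the violation must vanish essentially as early as possible, and the multipliers are bounded on $m$ optimally chosen window lengths. Then the best regret bound that is uniform in $\sigma$ is $\widetilde\Theta(T^{1/(2-4^{-m})})$. One length therefore gives $T^{4/7}$ at best, and $\Theta(\log\log T)$ lengths are necessary and sufficient for $\widetilde O(\sqrt T)$.

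## 1 Introduction

A CMDP asks for a policy with small loss whose expected resource consumption stays within a budget. A learner that does not know the dynamics will overspend while it explores. It can repay the excess by playing policies that use less than the budget, but these policies may have larger loss. The cost of safety is thus the amount of slack the learner must buy, times the price of slack.

For a fixed loss function, this price is the Lagrange multiplier. For adversarial losses, it changes over time in a way the learner cannot foresee. Existing zero-violation guarantees use the worst-case price $1/\sigma$, where $\sigma$ is the Slater margin. The resulting regret $\sqrt T/\sigma$ cannot be improved without further assumptions (Stradi et al., 2025).

Qiu et al. (2020) work under such a further assumption. They average the losses over each window of $\sqrt T$ consecutive episodes and require the resulting static programs to have uniformly bounded multipliers. Their upper confidence primal-dual algorithm has regret and violation $\widetilde O(LS\sqrt{AT})$. Later algorithms attain $\sqrt T$ rates with no constraint qualification at all. This leaves open what the windowed assumption is worth, and how far the violation can be reduced when it holds.

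This paper answers both questions for an arbitrary set $\mathcal T$ of window lengths. The table shows the optimal regret when the cumulative violation must be zero from episode $\widetilde\Theta(\sigma^{-2})$ onward, which is the earliest possible. It suppresses logarithms and treats $L,S,A$ and $B>0$ as constants. The theorems track these parameters as well.

| Window lengths $\mathcal T$ | Optimal regret at margin $\sigma$ | Worst case over $\sigma$ |
|---|---|---|
| none | $\sqrt T/\sigma$ | $T$ |
| $\{\sqrt T\}$, as in Qiu et al. | $\sqrt T+T^{1/4}/\sigma$ | $T^{3/4}$ |
| $\{T\}$, the multiplier in hindsight | $\sqrt T+\min\{\sqrt{T/\sigma},\sigma T\}$ | $T^{2/3}$ |
| $\{\tau\}$ | $\sqrt T+\sqrt{T/\tau}/\sigma+\min\{\sqrt{\tau/\sigma},\sigma\tau\}$ | $T/\sqrt\tau+\tau^{2/3}\ge T^{4/7}$ |
| best $m$ lengths | formula (2) below | $T^{1/(2-4^{-m})}$ |
| all lengths | $\sqrt T$ | $\sqrt T$ |

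The lower bound rests on two obstructions.

1. Every short window may contain a safe policy with low loss, although nobody can predict which one.
2. Slack may be cheap on average over a long window, yet expensive at its start, when the learner needs it.

We realize both with a six-dimensional martingale. The resulting losses satisfy the multiplier condition surely, on all sliding windows of all prescribed lengths.

## 2 Related Work

The windowed multiplier condition originates in online convex optimization (Wei et al., 2020), and Qiu et al. (2020) brought it to CMDPs with unknown transitions. Both papers use it to control the dual iterates. Square-root regret and violation without Slater's condition or multiplier bounds were obtained by Stradi et al. (2025) for CMDPs and by Yu et al. (2026) for online convex optimization.

Removing violation by tightening the constraints goes back at least to Mahdavi et al. (2012). Liu et al. (2021) use this idea for CMDPs with stationary losses. For such losses, the cost of strict feasibility in terms of the Slater margin is studied by Vaswani et al. (2022) and Liu et al. (2026).

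The closest work is Stradi et al. (2025), who treat adversarial losses and per-episode constraints under bandit feedback; see also Zuo and Stradi (2026). They show that $o(\sqrt T)$ violation forces $\Omega(\sqrt T/\sigma)$ regret. This corresponds to the first row of the table. Our question is which part of that cost survives when the multipliers are small.

For unconstrained adversarial MDPs, Rosenberg and Mansour (2019) proved $\widetilde O(LS\sqrt{AT})$ regret, and Tiapkin et al. (2025) reduced the dependence on $S$ to $\sqrt S$. Li and Tsuchiya (2026) and Zhang (2026) recently matched the lower bound $\Omega(L\sqrt{SAT})$ of Domingues et al. (2021). One of our subroutines uses the loss estimator of Li and Tsuchiya.

Our loss sequences use the orthogonal-increment adversary of Abernethy et al. (2008). The exponents $1/(2-4^{-m})$ resemble those of batched bandits (Perchet et al., 2016), although our learner is fully sequential.

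## 3 Problem Formulation

We use the model of Qiu et al. (2020). There are $S$ states, arranged in layers $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_L=\{s_L\}$, and $A$ actions. An unknown kernel $P$ moves each pair $x=(s,a)$ to the next layer. A triple $(s,a,s')$ joining consecutive layers is an *edge*.

Let $\Theta$ be the set of nonnegative unit flows from $s_0$ to $s_L$ on the edges. Write $\theta(x)=\sum_{s'}\theta(x,s')$. The policy of a flow is $\pi(a|s)\propto\theta(s,a)$, chosen arbitrarily at states with no flow. The uniform flow is $\theta^\circ(s,a,s')=1/(|\mathcal S_k|A|\mathcal S_{k+1}|)$ for $s\in\mathcal S_k$. The occupancy measures of policies under $P$ form a polytope $\Delta\subseteq\Theta$.

In episode $u\in[T]$, the learner picks a policy, whose true occupancy measure is $\bar\theta^u\in\Delta$. It observes a trajectory, and then sees a loss $f^u$ and costs $\mathbf g^u=(g^u_1,\dots,g_I^u)$ on all edges. The losses are fixed in advance. The costs are i.i.d. with mean $\mathbf g$ and are independent of the transitions. With budget vector $\mathbf c$, the normalization is
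$$\|f^u\|_\infty\le1,\qquad \sum_i\|g^u_i\|_\infty\le1,\qquad \|\mathbf c\|_1\le L.$$

Write $\mathbf g(\theta)=(\langle g_i,\theta\rangle)_i$. Let $\theta^*$ minimize $\sum_u\langle f^u,\theta\rangle$ over $\theta\in\Delta$ with $\mathbf g(\theta)\le\mathbf c$. The performance measures are
$$\mathrm{Regret}(T)=\sum_{u=1}^T\langle f^u,\bar\theta^u-\theta^*\rangle,\qquad \mathrm{Violation}(t)=\Big\|\Big[\sum_{u=1}^t(\mathbf g^u(\bar\theta^u)-\mathbf c)\Big]_+\Big\|_2 .$$

A *window* is an interval $J\subseteq[T]$. Let $f^J$ be its average loss, and put
$$\mathrm{OPT}_J(\epsilon)=\min\{\langle f^J,\theta\rangle:\theta\in\Delta,\ \mathbf g(\theta)\le\mathbf c-\epsilon\mathbf 1\}.$$
Fix $B\ge0$, $\sigma\in(0,L]$ and $\mathcal T\subseteq[T]$, all known to the learner.

**Assumption 3.1.** Some $\theta\in\Delta$ satisfies $\mathbf g(\theta)\le\mathbf c-\sigma\mathbf 1$. Moreover, every window with $|J|\in\mathcal T$ satisfies
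$$\mathrm{OPT}_J(\sigma)\le \mathrm{OPT}_J(0)+B\sigma.\tag{1}$$

For $\mathcal T=\{\sqrt T\}$, this is the primal form of the hypotheses in the main theorem of Qiu et al. To state their version, define the dual function
$$q^J(\lambda)=\min_{\theta\in\Delta}\big\{\langle f^J,\theta\rangle+\langle\lambda,\mathbf g(\theta)-\mathbf c\rangle\big\},\qquad\lambda\ge0.$$
Let $d(\lambda)$ be the Euclidean distance from $\lambda$ to the set of maximizers of $q^J$. They assume that all maximizers have norm at most $B_0$, and that $\max q^J-q^J(\lambda)\ge\bar\sigma d(\lambda)$ whenever $d(\lambda)\ge\bar\vartheta$.

**Lemma 3.2.** *On any window, these hypotheses imply (1) with $\sigma=\bar\sigma/\sqrt I$ and $B=\sqrt I(B_0+\bar\vartheta)$. Conversely, (1) implies them with $B_0=B$, $\bar\sigma=\sigma/2$ and any $\bar\vartheta\ge4B$.*

The proof is in Appendix A. For a fixed number of constraints, the two formulations agree up to constants. In particular, the dual hypotheses imply strict feasibility, in line with Gauvin (1977). What they add is quantitative: $B$ may be much smaller than $L/\sigma$.

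Set $\Gamma=L\sqrt{SA}$. Our bounds are expressed through
$$\phi(t)=\min\Big\{L,\ \min_{\tau\in\mathcal T}\Big(B\sigma+\frac L{\sqrt\tau}\Big)\max\Big\{1,\frac\tau t\Big\}\Big\},\qquad \Phi(t_0)=\Gamma\sqrt T+\frac\Gamma\sigma\max_{t_0\le t\le T}\sqrt t\,\phi(t).\tag{2}$$
When $\mathcal T$ is empty, $\phi(t)=L$. As the proofs will show, a learner needs about $\Gamma\sqrt t/\sigma$ episodes of safe play by time $t$, and $\phi(t)$ is the price of one such episode.

## 4 Proposed Algorithm

The algorithm that matches the lower bound takes a deadline $t_0$, from which the violation must be zero. Throughout, $T\ge3$. For a sufficiently large absolute constant $C$, let
$$G=C\,\Gamma\log^4T,\qquad t_*=\lceil(55GS/\sigma)^2\rceil .$$
We require $t_*\le t_0\le T$. Since $\sigma\le L\le S$, this gives $t_0\ge S^3A\ge LSA$.

Most episodes go to a *main learner*, which competes with $\theta^*$ and incurs square-root violation. It is specified in Appendix B. The remaining episodes go to *savers*, which aim to leave slack $\sigma$. Each saver is responsible for one time scale.

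**Algorithm 1: Multiscale Saving**

1. For every $j\ge0$ with $t_j:=2^jt_0\le T$, create saver $j$ as follows.
   - Its rate is $\gamma_j=16G/(\sigma\sqrt{t_j})$.
   - If $\phi(t_j)<L$, its window length $\tau_j\in\mathcal T$ attains the minimum in $\phi(t_j)$. Otherwise $\tau_j=t_j$.
   - Its lifetime is $T_j=\tau_j\max\{1,\lfloor t_j/\tau_j\rfloor\}$.
2. For $u=1,\dots,T$:
   - Each saver with $u\le T_j$ computes a flow $\theta^u_j$ by (3) below.
   - Using fresh randomness, assign the episode to such a saver $j$ with probability $\gamma_j$. Assign it to the main learner with the remaining probability.
   - Play the policy of the chosen flow. Savers use the data of all episodes. The main learner uses only its own episodes.

The parameters satisfy
$$\sum_j\gamma_j\le\frac{55G}{\sigma\sqrt{t_0}}\le\frac1S,\qquad \frac{t_j}2\le T_j\le\max\{t_j,\tau_j\}\le T.$$

### 4.1 Computing Saving Policies

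Savers run the optimistic mirror descent of Rosenberg and Mansour (2019) with tightened constraints. Before episode $u$, let $N_u(x)$ be the number of visits to $x$. Let $\widehat P_u$ be the empirical kernel, taken to be uniform at unvisited pairs. Let $\widehat{\mathbf g}^u$ be the average observed cost, with $\widehat{\mathbf g}^1=0$.

For $x$ in layer $k$ and a sufficiently large absolute constant $C_0$, set
$$\varepsilon_u(x)=C_0\sqrt{|\mathcal S_{k+1}|\log T/\max\{1,N_u(x)\}}.$$
Let $\mathcal K_u$ be the convex set of flows $\theta\in\Theta$ such that
$$\|\theta(x,\cdot)-\theta(x)\widehat P_u(\cdot|x)\|_1\le\theta(x)\varepsilon_u(x)\ \text{ for all }x,\qquad \|[\widehat{\mathbf g}^u(\theta)-\mathbf c+\sigma\mathbf 1]_+\|_2\le C_0L\sqrt{(\log T)/u}.$$

Saver $j$ splits $[T_j]$ into consecutive windows of length $\tau_j$. At the start of each window, it minimizes $\mathrm{KL}(\theta\|\theta^\circ)$ over $\mathcal K_u$. Within a window, it takes
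$$\theta^u_j\in\arg\min_{\theta\in\mathcal K_u}\ \tau_j^{-1/2}\langle f^{u-1},\theta\rangle+\mathrm{KL}(\theta\|\theta_j^{u-1}).\tag{3}$$
Here $\mathrm{KL}$ is summed over layers. If a minimum is not finite, the saver uses $\theta^\circ$.

## 5 Main Results

An *instance* is a CMDP and a loss sequence with the given $L,S,A,T$ that satisfy Assumption 3.1.

**Theorem 5.1 (Lower bound).** *Let $L\ge10$, $S\ge30L$, $A\ge2$ and $(\Gamma/\sigma)^2\le t_0\le T$. Suppose that, on every instance, a learner satisfies*
$$\mathbb E\,\mathrm{Violation}(t)\le\Gamma\sqrt t/160\qquad\text{for all }t_0\le t\le T.$$
*Then there is an instance, with a single deterministic constraint known to the learner, on which*
$$\mathbb E\,\mathrm{Regret}(T)\ge\Phi(t_0)/5000 .$$

**Theorem 5.2 (Upper bound).** *Let $t_*\le t_0\le T$. On every instance, with any number of constraints, Algorithm 1 satisfies $\mathbb E\,\mathrm{Regret}(T)=O(\Phi(t_0)\log^6T)$. With probability at least $1-1/T$, it also satisfies*
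$$\mathrm{Violation}(t)=0\ \text{ for all }t_0\le t\le T,\qquad \mathrm{Violation}(t)\le2G\sqrt{t_0}\ \text{ for all }t<t_0 .$$

Let $\mathcal R(t_0)$ be the minimax expected regret among learners that, on every instance, have zero violation throughout $[t_0,T]$ with probability at least $1-1/T$. Under the conditions of both theorems,
$$\mathcal R(t_0)=\widetilde\Theta(\Phi(t_0)).$$
Thus reducing the violation to a small constant times $\Gamma\sqrt t$ already costs as much as eliminating it. The choice $t_0=T$ is the end-of-horizon criterion of Qiu et al. The next two corollaries assume the conditions of both theorems.

**Corollary 5.3 (One window length).** *If $\mathcal T=\{\tau\}$ and $B\sigma\le L$, then*
$$\mathcal R(t_0)=\widetilde\Theta\Big(L\sqrt{SA}\,\Big[(1+B)\sqrt T+\frac L\sigma\sqrt{\frac T\tau}+\min\Big\{\sqrt{\frac{BL\tau}\sigma},\frac{B\tau}{\sqrt{t_0}}\Big\}\Big]\Big).$$

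For $\tau=\sqrt T$, the last term is dominated by the first. With constant $B$ and $\sigma$ and large $T$, the guarantee of Qiu et al. therefore improves to regret $\widetilde O(L\sqrt{SAT})$ and zero violation. The middle term persists even when $B=0$, that is, when every window multiplier vanishes.

For $\tau=T$, the last term gives a trade-off with the peak violation $W=\widetilde\Theta(\Gamma\sqrt{t_0})$. Lowering $W$ costs regret $B\Gamma^2T/W$, until this cost levels off at $\Gamma\sqrt{BLT/\sigma}$. At that point the price of slack is the geometric mean of $B$ and the worst-case price $L/\sigma$.

**Corollary 5.4 (Bounds uniform in the margin).** *Fix $L,S,A$ and $B>0$. Let $\mathcal T=\{w_1<\dots<w_m\}$ and $w_0=1$. Then*
$$\sup_{\sigma:\ t_*\le T}\mathcal R(t_*)=\widetilde\Theta\Big(\max\Big\{\frac T{\sqrt{w_m}},\ \max_{1\le k\le m}\frac{w_k^{2/3}}{w_{k-1}^{1/6}}\Big\}\Big).\tag{4}$$
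*The minimum over sets of at most $m$ lengths is $\widetilde\Theta(T^{1/(2-4^{-m})})$. Consequently, $\Theta(\log\log T)$ lengths are necessary and sufficient for (4) to be $\widetilde O(\sqrt T)$.*

## 6 Theoretical Analysis

We first prove the lower bound. We then derive the upper bound from two lemmas, which are proved in Appendices B and C.

### 6.1 Proof of the Lower Bound

Fix a target time $t$ with $SA\le t\le T$. Put
$$\epsilon=\frac1{10}\sqrt{SA/t},\qquad \delta=\frac{\epsilon L}2=\frac\Gamma{20\sqrt t}.$$
There is one constraint, with budget $c=0$. At $s_0$, action 1 enters a *safe route*, and all other actions enter a *risky route*.

**The risky route** moves to one of $K=\lfloor S/2\rfloor$ *context* states in layer 1, chosen uniformly. From there it enters one of two deterministic chains, labelled $+$ and $-$. Their total costs are $+L/2$ and $-L/2$, spread evenly over their $L-2$ steps. Each context has one hidden *good* action, drawn uniformly and independently. The good action enters chain $+$ with probability $1/2$. Every other action enters it with probability $(1+\epsilon)/2$. The expected cost is therefore $0$ for a good action and $\delta$ otherwise.

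**The safe route** enters a deterministic binary tree of depth four with 12 leaves. Actions beyond the second duplicate the second. Each leaf starts its own chain of $L-5\ge L/2$ steps. Every step of the safe route costs $-\sigma/L$, so its total cost is $-\sigma$.

The construction uses at most $K+14L\le S$ states. Any remaining states are unreachable. All unspecified costs and losses are zero.

**Lemma 6.1.** *Suppose the losses are independent of the hidden actions. For any learner, the number $N_{\rm good}$ of episodes in $[t]$ that use a good action satisfies $\mathbb EN_{\rm good}\le3t/4$.*

*Proof.* We apply the change-of-measure argument of Auer et al. (2002) to each context. Draw a context for every episode in advance, whether or not it is used. Let $n_s$ count the episodes in $[t]$ with context $s$. Condition on these draws, on the losses, and on the good actions of the contexts other than $s$.

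Let $\mathbb P_a$ be the law of the first $t$ episodes when $a$ is good at $s$. Let $\mathbb P_0$ be their law when no action is good at $s$. If $N_a\le n_s$ counts the uses of $(s,a)$, then $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\le\epsilon^2\mathbb E_0N_a$. Pinsker's and Jensen's inequalities give
$$\frac1A\sum_a\mathbb E_aN_a\le\frac{n_s}A+\epsilon n_s\sqrt{\frac{n_s}{2A}}.$$
Since $t\ge K$, we have $\mathbb En_s^2\le2(t/K)^2$, and hence $\mathbb En_s^{3/2}\le2(t/K)^{3/2}$. Summing over $s$ and using $K\ge S/3$ gives
$$\mathbb EN_{\rm good}\le\frac t2+\epsilon t\sqrt{\frac{2t}{KA}}\le\frac t2+\frac{\sqrt6}{10}t\le\frac{3t}4.\qquad\square$$

The next lemma supplies unpredictable fluctuations that offset a surcharge of $\phi(t)$ per episode in every relevant window.

**Lemma 6.2.** *There is a martingale difference sequence $\xi_1,\dots,\xi_T\in[-1,1]^6$ such that, surely, every window with $|J|\in\mathcal T$ satisfies*
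$$\phi(t)\,|J\cap[t]|\le B\sigma|J|+6L\Big\|\sum_{u\in J}\xi_u\Big\|_\infty .\tag{5}$$

*Proof.* Define a planar walk by $X_0=0$ and $X_k=X_{k-1}+\zeta_kv_k$. Here $\zeta_k$ is a fresh random sign, and $v_k$ is a unit vector orthogonal to $X_{k-1}$, chosen by a fixed rule. This is a martingale with $\|X_k\|_2=\sqrt k$. For $0\le a\le b\le n$, it follows that
$$\|X_b-X_a\|_\infty\ge\frac{\sqrt b-\sqrt a}{\sqrt2}\ge\frac{b-a}{3\sqrt n}.\tag{6}$$

Let $\tau_-$ be the largest element of $\mathcal T$ that is at most $t$. Let $\tau_+$ be the smallest element that exceeds $t$. View $\mathbb R^6$ as three coordinate planes, and define the increments $\xi_u$ as follows.

- Split $[T]$ into blocks of length $\tau_-$, the last possibly shorter. On each block, run a fresh walk. Odd blocks use the first plane, and even blocks use the second.
- In the third plane, run one independent walk during $[\tau_+]$, and then stop.

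All other increments are zero. If $\tau_-$ or $\tau_+$ does not exist, omit the corresponding part. Every window with $|J|\in\mathcal T$ falls under one of two cases.

*Case $|J|\le\tau_-$.* The window meets at most two blocks, and these use different planes. One of its pieces has length at least $|J|/2$. By (6),
$$\Big\|\sum_{u\in J}\xi_u\Big\|_\infty\ge\frac{|J|}{6\sqrt{\tau_-}}.$$
Since $\phi(t)\le B\sigma+L/\sqrt{\tau_-}$, inequality (5) follows.

*Case $|J|\ge\tau_+$.* Write $J=(a,b]$. If $a\ge t$, the left side of (5) vanishes. Otherwise $a<t<\tau_+\le b$, and
$$\phi(t)(t-a)\le\Big(B\sigma+\frac L{\sqrt{\tau_+}}\Big)\frac{\tau_+}t(t-a)\le\Big(B\sigma+\frac L{\sqrt{\tau_+}}\Big)(\tau_+-a).$$
We have $\tau_+-a\le|J|$. Applying (6) in the third plane gives $\|\sum_{u\in J}\xi_u\|_\infty\ge(\tau_+-a)/(3\sqrt{\tau_+})$. This proves (5). $\square$

*Proof of Theorem 5.1.* Let $t\in[t_0,T]$ attain the maximum in (2). Then $t\ge(\Gamma/\sigma)^2\ge SA$ and $\delta\le\sigma/20$.

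**The losses.** Draw $\xi$ in advance, independently of the hidden actions. The risky route has zero loss. Index the safe chains by $(i,\pm)$, with $i\in[6]$. In episode $u$, chain $(i,\pm)$ has total loss
$$\frac1{24}\big(\phi(t)\,\mathbb 1\{u\le t\}\pm6L\,\xi_u(i)\big),$$
spread evenly over its steps. This total is at most $7L/24$ in absolute value, so $\|f^u\|_\infty\le1$.

**Every realization is an instance.** The safe route has margin $\sigma$. Fix a window with $|J|\in\mathcal T$, and let $m_J$ be the smallest average loss of a safe chain on $J$. By (5), $m_J\le B\sigma$. We also have $\mathrm{OPT}_J(\sigma)\le m_J$ and $\mathrm{OPT}_J(0)\ge\min\{0,m_J\}$. Together these inequalities give (1).

**The learner must use the safe route.** Let $M$ be the number of safe episodes in $[t]$. Expectations below include the draw of the instance. By the hypothesis and Lemma 6.1,
$$\frac{\delta t}8\ge\mathbb E\,\mathrm{Violation}(t)\ge\delta\,(t-\mathbb EM-\mathbb EN_{\rm good})-\sigma\mathbb EM\ge\frac{\delta t}4-(\delta+\sigma)\mathbb EM.$$
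Therefore $\mathbb EM\ge\Gamma\sqrt t/(168\sigma)$.

**Each use costs regret.** The risky policy that always takes the good action is feasible and has zero loss. Thus $\theta^*$ has total loss at most zero. The increment $\xi_u$ has mean zero given the past and $\bar\theta^u$, so it contributes nothing to the learner's expected loss. Hence
$$\mathbb E\,\mathrm{Regret}(T)\ge\frac{\phi(t)}{24}\,\mathbb EM\ge\frac{\Gamma\sqrt t\,\phi(t)}{4032\,\sigma}.\tag{7}$$
Some fixed realization of the hidden actions and of $\xi$ also satisfies (7).

**The remaining term.** Use the construction with target time $T$, and send all initial actions to the risky route. Let its cost function serve as the loss, and take $g=0$ and $c=\sigma$. Every policy has margin $\sigma$, so Assumption 3.1 holds. By Lemma 6.1, some such instance has expected regret at least $\Gamma\sqrt T/80$. The larger of this bound and (7) is at least $\Phi(t_0)/4112$. $\square$

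**Remark 6.3.** On the instances behind (7), $\mathrm{Violation}(t)\le\delta t$ surely. The conclusion of Theorem 5.1 therefore also holds for learners whose violation at each $t\ge t_0$ is zero with probability at least $7/8$. This includes learners that are safe in every episode with that probability, even when they are given a strictly feasible policy.

**Remark 6.4.** The deadline must be at least of order $(\Gamma/\sigma)^2$. Suppose $\sigma\le L/160$ and $t=\lfloor(\Gamma/(160\sigma))^2\rfloor\le T$. Remove the safe route, set all losses to zero, and take $c=\sigma$. The good policy has margin $\sigma$, and $\delta\ge8\sigma$. Lemma 6.1 gives $\mathbb E\,\mathrm{Violation}(t)\ge\delta t/4-\sigma t\ge\delta t/8$. Every learner thus has positive violation at time $t$ with probability at least $1/8$ on some instance.

### 6.2 Proof of the Upper Bound

**Lemma 6.5.** *Run the main learner on any fixed loss sequence. For each $n\le T$, its expected regret over $n$ episodes against any fixed feasible policy is at most $G\sqrt{\max\{n,t_0\}}$. With probability at least $1-T^{-2}$, its violation after $n$ episodes obeys the same bound for all $n\le T$.*

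**Lemma 6.6.** *With probability at least $1-T^{-2}$, the following statements hold.*

*(i) For each saver $j$ and each of its windows $J$,*
$$\sum_{u\in J}\langle f^u,\theta_j^u\rangle\le|J|\,\mathrm{OPT}_J(\sigma)+2L\sqrt{|J|}\log T.$$

*(ii) Let $\theta^u$ be the flow played in a saving episode. For every $n$, sums over the first $n$ saving episodes satisfy*
$$\sum\|\bar\theta^u-\theta^u\|_1\le G\sqrt{Sn},\qquad\Big\|\Big[\sum(\mathbf g^u(\bar\theta^u)-\mathbf c+\sigma\mathbf 1)\Big]_+\Big\|_2\le G\sqrt{Sn}.$$

*Proof of the violation bound in Theorem 5.2.* Conditional on the assignment of episodes, the main learner faces a fixed loss sequence. Lemma 6.5 therefore applies.

Let $n_t$ be the number of saving episodes in $[t]$. On the events of the two lemmas, the cumulative excess cost is at most $\mathbf z-\sigma n_t\mathbf 1$ coordinatewise, where
$$\mathbf z\ge0,\qquad\|\mathbf z\|_2\le G\sqrt{\max\{t,t_0\}}+G\sqrt{Sn_t}.$$
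For $a\ge0$, we have $\|[\mathbf z-a\mathbf 1]_+\|_2\le[\|\mathbf z\|_2-a]_+$. Indeed, $\mathbf v=[\mathbf z-a\mathbf 1]_+$ satisfies
$$\|\mathbf v\|_2^2=\langle\mathbf v,\mathbf z\rangle-a\|\mathbf v\|_1\le\|\mathbf v\|_2(\|\mathbf z\|_2-a).$$
Also, $G\sqrt{Sn_t}\le\sigma n_t/2+G^2S/(2\sigma)$ and $GS/\sigma\le\sqrt{t_0}$. Thus
$$\mathrm{Violation}(t)\le\Big[G\sqrt{\max\{t,t_0\}}+\tfrac12G\sqrt{t_0}-\tfrac12\sigma n_t\Big]_+.\tag{8}$$
This proves the claim for $t<t_0$.

By time $t_j$, saver $j$ receives a binomial number of episodes with mean at least $\gamma_jt_j/2=8G\sqrt{t_j}/\sigma$. By the Chernoff bound, $n_{t_j}\ge4G\sqrt{t_j}/\sigma$, except with probability $\exp(-G\sqrt{t_j}/\sigma)\le T^{-3}$. For $t_j\le t<2t_j$, the expression inside the bracket in (8) is then at most $(\sqrt2+\frac12-2)G\sqrt{t_j}<0$. A union bound completes the proof. $\square$

*Proof of the regret bound in Theorem 5.2.* The assignment of episode $u$ is independent of $\theta_j^u$. Hence
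$$\mathbb E\,\mathrm{Regret}(T)\le G\sqrt T+\underbrace{\mathbb E\sum_{u\text{ saving}}\|\bar\theta^u-\theta^u\|_1}_{\text{Term (I)}}+\underbrace{\sum_j\gamma_j\,\mathbb E\sum_{u\le T_j}\langle f^u,\theta_j^u-\theta^*\rangle}_{\text{Term (II)}}.$$
The failure event of Lemma 6.6 contributes $O(L)$ to each term. Since $\mathbb En_T\le T/S$, Term (I) is at most $G\sqrt T+O(L)$.

For Term (II), feasibility of $\theta^*$ gives $\langle f^J,\theta^*\rangle\ge\mathrm{OPT}_J(0)$. If $\phi(t_j)<L$, then (1) and Lemma 6.6(i) give
$$\sum_{u\le T_j}\langle f^u,\theta_j^u-\theta^*\rangle\le T_j\Big(B\sigma+\frac{2L\log T}{\sqrt{\tau_j}}\Big)\le2t_j\phi(t_j)\log T.$$
If $\phi(t_j)=L$, then $T_j=t_j$, and the final bound holds trivially. Term (II) is therefore at most
$$\frac{32G\log T}\sigma\sum_j\sqrt{t_j}\,\phi(t_j)+O(L).$$
There are $O(\log T)$ savers, which proves the claim. $\square$

### 6.3 Proofs of the Corollaries

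*Proof of Corollary 5.3.* Put $b=B\sigma+L/\sqrt\tau\le2L$. For $t\ge\tau$, we have $\sqrt t\,\phi(t)\asymp b\sqrt t$, which is largest at $t=T$.

For $t\le\tau$, we have $\sqrt t\,\phi(t)=\min\{L\sqrt t,b\tau/\sqrt t\}$. Its maximum on $[t_0,\tau]$ is of order
$$H(b)=\min\{\sqrt{Lb\tau},\,b\tau/\sqrt{t_0}\}.$$
If that interval is empty, then $H(b)\le b\sqrt T$, so including this term is harmless. Concavity of $H$ gives $H(B\sigma)\le H(b)\le H(B\sigma)+L\sqrt{\tau/t_0}$. Since $t_0\ge L^2/\sigma^2$, the last summand contributes at most $\Gamma\sqrt T$ to $\Phi(t_0)$. $\square$

*Proof of Corollary 5.4.* For fixed $t$, the ratio $\phi(t)/\sigma$ is nonincreasing in $\sigma$. Subject to $t_*\le t$, it is largest at $\sigma=55GS/\sqrt t=\widetilde\Theta(t^{-1/2})$. At this margin,
$$\frac{\sqrt t\,\phi(t)}\sigma=\widetilde\Theta(h(t)),\qquad h(t)=\min_{0\le k\le m}\frac{\max\{t,w_k\}}{\sqrt{\min\{t,w_k\}}}.$$
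The restriction $\sigma\le L$ excludes only polylogarithmic values of $t$. These are negligible because $h(t)\le t$.

On $[w_{k-1},w_k]$, we have $h(t)=\min\{t/\sqrt{w_{k-1}},\,w_k/\sqrt t\}$. Its maximum is $w_k^{2/3}w_{k-1}^{-1/6}$, attained at $t=w_k^{2/3}w_{k-1}^{1/3}$. On $[w_m,T]$, the maximum is $T/\sqrt{w_m}\ge\sqrt T$. Rounding $t$ changes only constants, so (4) follows.

Let $R$ be the maximum in (4). Then $w_k\le R^{3/2}w_{k-1}^{1/4}$, and induction gives $w_k\le R^{2(1-4^{-k})}$. Consequently,
$$T\le R\sqrt{w_m}\le R^{2-4^{-m}}.$$
Equality holds up to constants for $R=T^{1/(2-4^{-m})}$ and $w_k=\lceil R^{2(1-4^{-k})}\rceil$. Finally, this value of $R$ equals $\sqrt T\exp(\Theta(4^{-m}\log T))$, which gives the last assertion. $\square$

## 7 Conclusion

We determined the minimax regret of eliminating cumulative violation in adversarial CMDPs when multipliers are bounded on any prescribed set of window lengths. The condition of Qiu et al. lowers the cost of a small margin from $\sqrt T/\sigma$ to $T^{1/4}/\sigma$, and no further. No fixed number of window lengths yields a square-root bound that is uniform in the margin.

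The matching algorithm needs to know $B$, $\sigma$ and $\mathcal T$, and its regret guarantee holds in expectation. Its earliest deadline exceeds the limit in Remark 6.4 by a factor $\widetilde O(S^2)$. The lower bound also applies to bandit feedback and to per-episode safety, but we do not claim that it is tight there.

# Supplementary Material

We use the following form of Azuma's inequality (Pinelis, 1994). If Euclidean martingale differences $D_u$ have norm at most $b$, then
$$\mathbb P\Big(\Big\|\sum_{u\le n}D_u\Big\|_2\ge z\Big)\le2e^{-z^2/(2nb^2)}.$$

## A Proof of Lemma 3.2

Linear programming duality gives
$$\mathrm{OPT}_J(\epsilon)=\sup_{\lambda\ge0}\{q^J(\lambda)+\epsilon\|\lambda\|_1\},$$
with value $+\infty$ when the program is infeasible.

Under the dual hypotheses, every $\lambda\ge0$ satisfies
$$q^J(\lambda)\le\mathrm{OPT}_J(0)-\bar\sigma(d(\lambda)-\bar\vartheta)\le\mathrm{OPT}_J(0)-\frac{\bar\sigma}{\sqrt I}\|\lambda\|_1+\bar\sigma(B_0+\bar\vartheta).$$
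This proves (1), including feasibility of the tightened program.

Conversely, (1) gives $q^J(\lambda)\le\mathrm{OPT}_J(0)-\sigma(\|\lambda\|_1-B)$. All maximizers therefore have norm at most $B$. If $d(\lambda)\ge4B$, then $\|\lambda\|_1-B\ge d(\lambda)-2B\ge d(\lambda)/2$. $\square$

## B The Main Learner and Proof of Lemma 6.5

The estimator below is a version of the temporal-difference correction of Li and Tsuchiya (2026). Their theorem concerns oblivious state-action losses. Our Lagrangian losses are adaptive and depend on the next state, so we give a separate analysis with a different regularizer.

### B.1 The Primal Update

Fix a nominal horizon $N\ge LSA$, and set
$$\beta=\frac1{6L}\sqrt{SA/N},\qquad\eta=\beta/24,\qquad\Lambda=5\log T,\qquad\Theta'=(1-T^{-4})\Theta+T^{-4}\theta^\circ .$$
Then $36\beta^2L^3\le1$. Since $T\ge S^2A$, all entries of flows in $\Theta'$ are at least $e^{-\Lambda}$.

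Write a positive vector as $z=\mu p$, where $\mu=\|z\|_1$ and $p$ is a distribution. Define
$$\psi(z)=\sum_{s'}p(s')\log p(s')-4\Lambda^2\log\mu,\qquad\Psi(\theta)=\sum_x\psi(\theta(x,\cdot)).$$
The range of $\Psi$ on $\Theta'$ has length at most $5SA\Lambda^3$. Start from a minimizer $\theta^1$ of $\Psi$ on $\Theta'$. In episode $u$, play the policy of $\theta^u$, observe a loss $\ell^u$ with $\|\ell^u\|_\infty\le1$, and update
$$\theta^{u+1}\in\arg\min_{\theta\in\Theta'}\ \eta\langle\widehat\ell^u,\theta\rangle+D_\Psi(\theta,\theta^u),$$
where $D_\Psi$ is the Bregman divergence.

To define $\widehat\ell^u$, drop the index $u$ and let $\pi$ be the current policy. Call a pair $x$ *heavy* if $\theta(x)\ge T^{-2}$, and *light* otherwise. Starting from $V(s_L)=U(s_L)=0$, compute the following backward through the layers.

1. Set $y_x(s')=\ell(x,s')+V(s')$.
2. If $x$ is heavy, set $p_x=\theta(x,\cdot)/\theta(x)$ and $v(x,s')=\sum_{s''}p_x(s'')(y_x(s')-y_x(s''))^2$. If $x$ is light, set $v(x,\cdot)=0$.
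3. Set $Z_x(s')=y_x(s')+\beta(v(x,s')+U(s'))$. If $x$ is light, let $p_x$ be a point mass at a maximizer of $Z_x$.
4. With $x=(s,a)$, set $V(s)=\sum_a\pi(a|s)\langle p_x,y_x\rangle$ and $U(s)=\sum_a\pi(a|s)\langle p_x,v(x,\cdot)+U\rangle$.

Thus $V$ and $U$ are the value functions of $\ell$ and $v$ under the policy $\pi$ and the kernel $(p_x)$. We have $|y_x|\le L$, $0\le v\le4L^2$ and $\langle p_x,v(x,\cdot)\rangle=2\mathrm{Var}_{p_x}(y_x)$. Since returns lie in $[-L,L]$, the law of total variance gives $0\le U\le2L^2$.

Let $s_x^+$ be the observed successor of a visited pair $x$. The estimator is
$$\widehat\ell(x,s')=\ell(x,s')+\frac{\mathbb 1\{x\text{ is heavy and visited}\}}{\theta(x)}\big(Z_x(s^+_x)-Z_x(s')\big).$$

**Lemma B.1.** *Suppose that, given the past, $\ell^u$ is independent of the trajectory in episode $u$. For any fixed $\theta^\dagger\in\Delta$ and any stopping time $\nu\le\min\{N,T\}$,*
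$$\mathbb E\sum_{u\le\nu}\langle\ell^u,\bar\theta^u-\theta^\dagger\rangle\le R_N:=740\Lambda^3\Gamma\sqrt N .$$

*Proof.* **Step 1: curvature.** Let $z=\mu p$ and $z'=r\mu p'$ be corresponding blocks of two flows in $\Theta'$. Differentiation gives
$$D_\psi(z',z)=\mathrm{KL}(p'\|p)-(r-1)\langle p'-p,\log p\rangle+4\Lambda^2(r-1-\log r).$$
Put $d=\|p'-p\|_1\le2$ and $w=|\sqrt r-1|$. Then
$$|\langle p'-p,\log p\rangle|\le\Lambda d/2,\qquad|r-1|\le2w+w^2,\qquad r-1-\log r\ge w^2.$$
By Pinsker's inequality, the middle term of $D_\psi$ is at most
$$\Lambda dw+\Lambda w^2\le d^2/4+2\Lambda^2w^2\le\tfrac12\mathrm{KL}(p'\|p)+2\Lambda^2w^2$$
in absolute value. Using also $\|\sqrt{p'}-\sqrt p\|_2^2\le\mathrm{KL}(p'\|p)$, we obtain
$$D_\psi(z',z)\ge\tfrac12\mathrm{KL}(p'\|p)+2w^2\ge\tfrac14\|\sqrt{rp'}-\sqrt p\|_2^2.\tag{9}$$
In particular, $\Psi$ is convex on $\Theta'$.

**Step 2: stability.** Take $z=\theta(x,\cdot)$ and $b=\theta(x)\widehat\ell(x,\cdot)$. Then $\|b\|_\infty\le1+2L+6\beta L^2\le4L$, so $\eta\|b\|_\infty\le1/8$. With $h=\sqrt{rp'}-\sqrt p$, we have $rp'-p=2\sqrt p\,h+h^2$. By (9),
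$$\langle\widehat\ell(x,\cdot),z-z'\rangle-\frac{D_\psi(z',z)}\eta\le\sum_{s'}\Big(2|b|\sqrt p\,|h|-\frac{h^2}{8\eta}\Big)\le8\eta\sum_{s'}pb^2 .$$
The definition of $v$ gives
$$\sum_{s'}pb^2\le3\theta(x)^2+3\cdot\mathbb 1\{x\text{ is heavy and visited}\}\big(v(x,s_x^+)+36\beta^2L^4\big).$$
Let $\mathbb E'$ denote expectation over the trajectory, given the past and $\ell$. Let $\theta^+$ be the next iterate. Summing over $x$ gives
$$\mathbb E'\Big[\langle\widehat\ell,\theta-\theta^+\rangle-\frac{D_\Psi(\theta^+,\theta)}\eta\Big]\le\beta\big(L+\langle v,\bar\theta\rangle+36\beta^2L^5\big)\le\beta\langle v,\bar\theta\rangle+2\beta L^2.\tag{10}$$

**Step 3: the learner's loss.** We have
$$\mathbb E'\langle\widehat\ell,\theta\rangle=\langle\ell,\theta\rangle+\sum_{x\text{ heavy}}\bar\theta(x)\langle P(\cdot|x)-p_x,Z_x\rangle.$$
The corresponding terms for light pairs are nonpositive, so including them gives a lower bound. The sum over all pairs telescopes to $\langle\ell+\beta v,\bar\theta\rangle-V(s_0)-\beta U(s_0)$.

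The kernel $(p_x)$ differs from the kernel of the flow $\theta$ only at light pairs. These pairs have total $\theta$-mass at most $SA/T^2\le1/T$. Coupling the two processes gives $V(s_0)\le\langle\ell,\theta\rangle+2L/T$. Therefore
$$\mathbb E'\langle\widehat\ell,\theta\rangle\ge\langle\ell,\bar\theta\rangle+\beta\langle v,\bar\theta\rangle-2\beta L^2-2L/T.\tag{11}$$

**Step 4: the comparator's loss.** Since $\theta^\dagger(x,\cdot)=\theta^\dagger(x)P(\cdot|x)$, we have $\mathbb E'\langle\widehat\ell,\theta^\dagger\rangle=\langle\ell,\theta^\dagger\rangle$. Let $\theta'=(1-T^{-4})\theta^\dagger+T^{-4}\theta^\circ\in\Theta'$. Because $\|\widehat\ell\|_\infty\le4LT^2$, replacing $\theta^\dagger$ by $\theta'$ changes this inner product by at most $8L^2/T^2\le8L/T$.

The three-point inequality for mirror descent gives, pathwise,
$$\sum_{u\le\nu}\langle\widehat\ell^u,\theta^u-\theta'\rangle\le\frac{5SA\Lambda^3}\eta+\sum_{u\le\nu}\Big[\langle\widehat\ell^u,\theta^u-\theta^{u+1}\rangle-\frac{D_\Psi(\theta^{u+1},\theta^u)}\eta\Big].$$
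The event $\{u\le\nu\}$ is determined before episode $u$. We may therefore take expectations and apply (10) and (11). The terms $\beta\langle v,\bar\theta\rangle$ cancel, leaving the bound
$$5SA\Lambda^3/\eta+4\beta L^2N+10L\le R_N.\qquad\square$$

### B.2 The Dual Update

The main learner restarts in epochs of nominal lengths $N=t_0,2t_0,4t_0,\dots$. Each epoch is divided into phases $k=0,1,\dots$, and phase $k$ gives the constraints weight $2^k$. This is a discrete form of the exponential weighting of Sinha and Vaze (2024).

Let $\mathbf y^u$ be the cost along the trajectory of episode $u$, minus $\mathbf c$. Then $\|\mathbf y^u\|_2\le2L$. Phase $k$ restarts the primal update and feeds it the losses
$$\ell^u=\frac{f^u+2^k\sum_i\lambda_i^ug_i^u}{1+2^k}.$$
The multiplier $\lambda^u$ restarts at zero. It follows projected gradient ascent on $\{\lambda\ge0:\|\lambda\|_2\le1\}$, with gradients $\mathbf y^u$ and step size $1/(2L\sqrt N)$. Let $\mathbf Y_k$ be the sum of $\mathbf y^u$ over the phase. The phase ends when $\|[\mathbf Y_k]_+\|_2\ge8R_N$, or when the epoch ends.

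*Proof of Lemma 6.5.* Consider one epoch, possibly truncated at a fixed time. Fix a feasible comparator $\theta^\dagger$. Let $\rho_k$ be the probability that phase $k$ starts, and let $\mathrm{Reg}_k$ be its regret against $\theta^\dagger$. Sums over phases that do not start are zero.

In a phase that starts, the standard gradient ascent bound gives
$$\sum_u\langle\lambda^u,\mathbf y^u\rangle\ge\|[\mathbf Y_k]_+\|_2-2L\sqrt N\ge\|[\mathbf Y_k]_+\|_2-R_N.$$
By feasibility of $\theta^\dagger$, the conditional mean of $\langle\lambda^u,\mathbf g^u(\bar\theta^u)-\mathbf g^u(\theta^\dagger)\rangle$ is at least that of $\langle\lambda^u,\mathbf y^u\rangle$. Applying Lemma B.1 conditionally at the start of phase $k$ yields
$$\mathbb E\,\mathrm{Reg}_k+2^k\,\mathbb E\|[\mathbf Y_k]_+\|_2\le3\cdot2^kR_N\rho_k.$$
The stopping rule gives $\mathbb E\|[\mathbf Y_k]_+\|_2\ge8R_N\rho_{k+1}$. Summing over phases, we obtain
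$$\mathbb E\sum_k\mathrm{Reg}_k\le R_N\Big(3-\sum_{k\ge1}2^k\rho_k\Big).$$
The expected regret of the epoch is thus at most $3R_N$.

The regret is also at least $-2LT$. Since $R_N\ge2L$, the same inequality gives $\rho_k\le(T+3)2^{-k}$. Except with probability $T^{-4}$, the epoch therefore has $O(\log T)$ phases. Within each phase, the positive part of the running sum of $\mathbf y^u$ has norm at most $8R_N+2L$.

The epochs begun by episode $n$ satisfy $\sum\sqrt N=O(\sqrt{\max\{n,t_0\}})$. Finally, Azuma's inequality gives
$$\Big\|\sum_{u\le n}(\mathbf g^u(\bar\theta^u)-\mathbf c-\mathbf y^u)\Big\|_2=O(L\sqrt{n\log T})$$
for all $n\le T$, except with probability $T^{-3}$. Summing over epochs proves both claims when $C$ is large enough. $\square$

## C Proof of Lemma 6.6

Condition on the assignment of episodes. Apply Hoeffding's inequality to each set of successors, and Azuma's inequality to each edge cost. Since $T\ge S^2A$, a union bound shows that, with probability at least $1-T^{-3}$,
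$$\|\widehat P_u(\cdot|x)-P(\cdot|x)\|_1\le\varepsilon_u(x),\qquad\|\widehat{\mathbf g}^u(e)-\mathbf g(e)\|_2\le C_0\sqrt{(\log T)/u}$$
for all episodes $u$, pairs $x$ and edges $e$. On this event, each $\mathcal K_u$ contains every $\theta\in\Delta$ with $\mathbf g(\theta)\le\mathbf c-\sigma\mathbf 1$.

**Part (i).** A minimizer for $\mathrm{OPT}_J(\sigma)$ lies in every $\mathcal K_u$, so the three-point inequality applies to it at each step of (3). Its initial divergence is at most $L\log(S^2A)$. By Pinsker's inequality in each layer, each stability term is at most $L/(2\sqrt{|J|})$. The regret on $J$ is therefore at most
$$L\sqrt{|J|}\big(\log(S^2A)+\tfrac12\big)\le2L\sqrt{|J|}\log T.$$

**Part (ii).** Let $P^u$ be the kernel of the played flow $\theta^u$. At pairs with no flow, take it to be $\widehat P_u$. Coupling trajectories under $P$ and $P^u$ gives
$$\|\bar\theta^u-\theta^u\|_1\le L\sum_x\bar\theta^u(x)\|P^u(\cdot|x)-P(\cdot|x)\|_1\le2L\sum_x\bar\theta^u(x)\min\{1,\varepsilon_u(x)\}.$$
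Sum over the first $n$ saving episodes. By Azuma's inequality, replacing $\bar\theta^u(x)$ by the indicator of a visit changes the total by $O(L^2\sqrt{n\log T})$. By $\sum_{i\le M}i^{-1/2}\le2\sqrt M$ and Cauchy–Schwarz, the widths at visited pairs sum to
$$O\Big(\sum_k\sqrt{|\mathcal S_k||\mathcal S_{k+1}|An\log T}\Big)=O\big(S\sqrt{An\log T}\big).$$
Since $L\le S$, we obtain $\sum\|\bar\theta^u-\theta^u\|_1=O(\Gamma\sqrt{Sn\log T})$.

For the costs, decompose
$$\mathbf g^u(\bar\theta^u)-\mathbf c+\sigma\mathbf 1=(\mathbf g^u-\mathbf g)(\bar\theta^u)+\mathbf g(\bar\theta^u-\theta^u)+(\mathbf g(\theta^u)-\mathbf c+\sigma\mathbf 1).$$
The first terms are martingale differences, and their sum has norm $O(L\sqrt{n\log T})$. The second term has norm at most $\|\bar\theta^u-\theta^u\|_1$. Since $\theta^u\in\mathcal K_u$, the positive part of the third has norm at most $2C_0L\sqrt{(\log T)/u}$. Over any $n$ distinct episodes, these last bounds sum to $O(L\sqrt{n\log T})$.

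Each of the two martingale estimates holds for all $n\le T$ with probability at least $1-T^{-3}$. Both inequalities in (ii) follow when $C$ is large enough. $\square$
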